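# Partial-Label Learning with a Reject Option: An Exact Oracle Inequality from Dempster's Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on sets of candidate labels should be able to abstain when the evidence is weak. We show that Dempster's rule, applied to the hypothesis class, lets abstentions absorb the whole estimation error. For every class, distribution, and sample size, our randomized learner predicts a label outside the candidate set at most as often as the best hypothesis does, in expectation and with no remainder term.

The same holds for the true error if every false label is a candidate with the same probability $\gamma<1$. This includes exact labels. If $\gamma$ is only an upper bound, the guarantee loses a factor $1/(1-\gamma)$. With finitely many labels, the combined rate of errors and rejections can be held to the same benchmark, up to a uniformly vanishing term, exactly when the class has finite star number.

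The argument also gives a general reduction for each fixed rejection cost below $1/2$. A learner with noise-free risk $r$ on $n$ examples yields one whose expected risk under arbitrary noise exceeds that of the best non-rejecting hypothesis by $O((r+1/n)\log n)$. Both risks are measured on the candidate sets. The logarithm cannot be removed in general.

## 1 Introduction

Annotators often narrow the class of an instance down to a few candidates without identifying it. Partial-label learning (PLL) trains classifiers from such data (Cour et al., 2011). When mistakes are expensive, the classifier should also be able to reject an instance and pass it to a human (Chow, 1970).

Fuchs et al. (2025) combine these two ideas through Dempster-Shafer theory (DST). They treat each candidate set as partly reliable evidence and reject when belief and plausibility leave the label undecided. Their experiments suggest that it pays to keep different sources of uncertainty apart. Their consistency analysis fixes a particular distribution of candidate sets and concerns the classifier without its reject option.

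This leaves a basic question. **Can a reject option ensure that a learner errs no more often than the best hypothesis, at every sample size, while rarely giving up a correct prediction?** If some hypothesis is perfect, it suffices to predict where all hypotheses consistent with the data agree (Rivest and Sloan, 1988). Under noise there may be no consistent hypothesis. Existing guarantees then either contain an estimation error or permit far more rejections than the best hypothesis has errors.

We answer the question by combining the evidence on the hypothesis class. Dempster's rule then produces a distribution over the conflict-free subsets of the training set. Our learner draws one or two such subsets and predicts where they are unanimous. The analysis rests on an identity: the derivative of Shafer's weight of conflict is a leave-one-out loss.

**Contributions.** All risks below are expectations over the training set and the learner's randomness. The benchmark is the best hypothesis that never rejects.

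- *An oracle inequality without a remainder.* Predictions fall outside the candidate set at most as often as those of the best hypothesis. No assumption is made on the class or the annotator (Theorem 4.4). Under an ambiguity bound, this controls the true error.
- *Separation of noise and ignorance.* The implausibility of the test candidate set is bounded by the noise alone. Its belief-plausibility gap is bounded through the star number, regardless of the noise (Theorem 4.4).
- *A reduction to the noise-free case.* For every class and fixed rejection cost $\lambda<1/2$, the minimax excess risk on candidate sets is at most a logarithmic factor times the noise-free minimax risk plus $\lambda/n$. The logarithm is necessary (Theorem 4.5).
- *A characterization.* For finitely many labels and ambiguity below one, a finite star number is necessary and sufficient for the price of the exact guarantee to vanish uniformly (Theorem 4.6).

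**Structure of the paper.** Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 presents the learner and its guarantees, and Section 5 concludes. The appendices contain the proofs.

## 2 Related Work

### 2.1 Partial-Label Learning

Cour et al. (2011) introduce the ambiguity degree and use it to bound the true error by the error on candidate sets. Lemma 3.2 adapts their argument to rejections. Liu and Dietterich (2014) prove PAC bounds when the class contains a perfect hypothesis.

Our basic probability assignments follow Denœux (1995) and Fuchs et al. (2025), who combine the evidence of nearest neighbors on the label space. For constant hypotheses and equal weights, ours are those of Fuchs et al. We normalize by Dempster's rule, whereas they use Yager's rule. The normalizing constant drives our proof.

### 2.2 Reject Options

For exact labels and a perfect hypothesis, El-Yaniv and Wiener (2010) show that the unanimity rule has the best coverage among error-free rules. Its rejection rate is governed by the star number (Hanneke and Yang, 2015; Hanneke, 2016). Jiang (2026) determines the noise-free minimax risk of binary classes for general rejection costs.

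Under noise, Wiener and El-Yaniv (2015) and Gelbhart and El-Yaniv (2019) ensure, with high probability, that every accepted prediction agrees with the best hypothesis. That requirement is stronger than ours. However, their general rejection bound multiplies the best error by the disagreement coefficient, which can be as large as the star number. Our bounds contain no such product.

The closest result is due to Bousquet and Zhivotovskiy (2021). For binary classes of VC dimension $d$, they bound the excess over the best non-rejecting hypothesis by $O(d\log(n/d)/((1-2\lambda)n))$ with high probability. Theorem 4.5 holds in expectation. It covers any finite number of labels and partial labels, and it replaces $d/n$ by the noise-free risk, which can be much smaller. The general reductions of David et al. (2016) and Hopkins et al. (2022) give rates of order $n^{-1/2}$.

Several ingredients are classical. Rejecting when predictors disagree appears in Hellman (1970), Freund et al. (2004), and Bousquet and Zhivotovskiy (2021). Lemma 4.2 is an instance of the Margulis-Russo formula (Russo, 1981), used much as in the area theorem of coding theory (Ashikhmin et al., 2004). The double counting in Appendix A.3 resembles the sampling lemma of Gärtner and Welzl (2001).

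## 3 Problem Statement and Notations

### 3.1 Partial-Label Learning with Reject Option

Let $\mathcal X$ be an instance space and $\mathcal Y=\{1,\dots,l\}$ with $l\ge2$. Let $\mathcal S$ be a family of nonempty subsets of $\mathcal Y$ that contains all singletons. We speak of *exact labels* if it contains nothing else.

The triple $(X,Y,S)\sim\mathbb P$ satisfies $Y\in S\in\mathcal S$. The learner sees $n\ge1$ independent copies $z_i=(x_i,s_i)$ of $(X,S)$. We assume that all events below are measurable.

Fix a nonempty class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. A hypothesis $h$ is *consistent* with $(x,s)$ if $h(x)\in s$. A list of examples is consistent if one hypothesis is consistent with all of them. Put
$$L^*=\inf_{h\in\mathcal H}\mathbb P(h(X)\ne Y),\qquad \bar L=\inf_{h\in\mathcal H}\mathbb P(h(X)\notin S)\le L^*.$$

A learner returns a map $V$ from instances to nonempty label sets. It predicts when $V(x)$ is a singleton and rejects otherwise. For a rejection cost $\lambda\in[0,1]$, define
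$$\mathrm{err}=\mathbb P(|V(X)|=1,\ Y\notin V(X)),\qquad \mathrm{rej}=\mathbb P(|V(X)|\ge2),\qquad \mathcal R_\lambda=\mathrm{err}+\lambda\,\mathrm{rej}.$$
These probabilities include the training set and the learner's randomness.

Their observable counterparts are
$$\mathrm{miss}=\mathbb P(V(X)\cap S=\emptyset),\qquad \mathrm{fail}=\mathbb P(V(X)\not\subseteq S),\qquad \bar{\mathcal R}_\lambda=(1-\lambda)\,\mathrm{miss}+\lambda\,\mathrm{fail}.$$
Thus $\bar{\mathcal R}_\lambda$ is the expectation of the loss
$$\ell_\lambda(v,s)=(1-\lambda)\mathbf 1\{v\cap s=\emptyset\}+\lambda\mathbf 1\{v\not\subseteq s\}.$$
Our bounds on observable risks need no assumption on $\mathbb P$. To pass to true labels, we use the standard condition.

**Assumption 3.1.** There is a $\gamma<1$ with $\mathbb P(y\in S\mid X,Y)\le\gamma$ for all $y\ne Y$. The noise is *uniform* if equality always holds.

Exact labels are uniform with $\gamma=0$.

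**Lemma 3.2.** Under Assumption 3.1, every learner satisfies $\mathcal R_\lambda\le\bar{\mathcal R}_\lambda/(1-\gamma)$ for all $\lambda\in[0,1]$. Under uniform noise, $\bar L/(1-\gamma)=L^*$.

A *star* of size $k$ consists of $k$ examples from $\mathcal X\times\mathcal S$ and hypotheses $h_0,\dots,h_k$. Here $h_0$ is consistent with all the examples, and $h_i$ with all but the $i$-th. Let $\sigma$ be the supremum of the sizes of stars. Let $\sigma_1\le\sigma$ be the same quantity for singleton candidate sets, which is the star number of Hanneke and Yang (2015).

Rates are stated in terms of the continuous, nondecreasing function
$$G(a)=a\ln(e/a)\quad(0<a\le1),\qquad G(0)=0,\qquad G(a)=1\quad(1<a\le\infty).$$

### 3.2 Dempster-Shafer Theory

In DST, a piece of evidence is a random subset of the possible answers (Shafer, 1976). Dempster's rule intersects independent pieces and conditions on a nonempty result. The *weight of conflict* is minus the logarithm of the probability of a nonempty result.

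We take $\mathcal H$ as the set of answers. Given $\theta\ge0$, each example is independently reliable with odds $\theta$. A reliable example restricts the answer to the hypotheses consistent with it. An unreliable one says nothing.

For an index set $I$, let $z_I$ be the corresponding examples and $\mathcal H_I$ the hypotheses consistent with them, with $\mathcal H_\emptyset=\mathcal H$. Dempster's rule yields the random set $\mathcal H_I$, where $I$ has distribution
$$\nu_\theta(I)=\frac{\theta^{|I|}\,\mathbf 1\{\mathcal H_I\neq\emptyset\}}{Z(\theta)},\qquad Z(\theta)=\sum_{I:\,\mathcal H_I\ne\emptyset}\theta^{|I|}.\tag{1}$$
Write $\mathcal H_I(x)=\{h(x):h\in\mathcal H_I\}$. The belief and plausibility of a label set $s$ at $x$ are
$$\mathrm{bel}_\theta(s\mid x)=\nu_\theta\big(\mathcal H_I(x)\subseteq s\big),\qquad \mathrm{pl}_\theta(s\mid x)=\nu_\theta\big(\mathcal H_I(x)\cap s\ne\emptyset\big).$$

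## 4 Our Method

Section 4.1 describes the learner, and Section 4.2 bounds its risk. Section 4.3 gives the reduction to the noise-free case. Section 4.4 addresses consistency and lower bounds, and Section 4.5 the runtime.

### 4.1 Making Predictions

A *base learner* $A$ maps consistent lists of examples to set-valued predictors. It may be randomized, but the distribution of its output must not depend on the order of the list. The default is the *unanimity rule* $A(z_I)(x)=\mathcal H_I(x)$.

**Algorithm 1.** *Input:* a training set, a base learner $A$, and parameters $\eta\in(0,1]$ and $q\in[0,1]$.

1. Draw $T$ uniformly from $[0,\tau]$, where $\tau=\ln(1+\eta)$, and set $\theta=e^T-1$.
2. Draw $I_1\sim\nu_\theta$ and set $V=A(z_{I_1})$.
3. With probability $q$, independently draw $I_2\sim\nu_\theta$ and replace $V(x)$ by $V(x)\cup A(z_{I_2})(x)$ for every $x$.
4. Return $V$.

The two calls of $A$ use independent randomness. A rejection can arise in two ways: one subset leaves the label open, or two subsets contradict each other.

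**Example 4.1.** Let $\mathcal H$ consist of the three constant hypotheses. Take $s_1=\{1\}$, $s_2=\{1,2\}$, $s_3=\{2,3\}$, and $\theta=1$. Six index sets are consistent. Two of them force label 1, one forces label 2, and three leave the label open. With $q=1$, the unanimity rule predicts 1 with probability $1/9$, predicts 2 with probability $1/36$, and otherwise rejects.

### 4.2 Guarantees of the Reject Option

The following identity explains the choice of $\theta$ in Step 1.

**Lemma 4.2 (Conflict identity).** Fix $N$ examples, and let $K$ be the smallest number of them with which a hypothesis is inconsistent. Let $c_i(\theta)=1-\mathrm{pl}_\theta(s_i\mid x_i)$ be computed from the other $N-1$ examples. The weight of conflict $W(t)=Nt-\ln Z(e^t-1)$ satisfies $W(0)=0$, $W(t)\le Kt$, and
$$W'(t)=\sum_{i=1}^N\frac{c_i(\theta)}{1+\theta(1-c_i(\theta))},\qquad \theta=e^t-1.$$

The average of $W'$ over $[0,\tau]$ is therefore at most $K$. This is a leave-one-out bound in which the size of $\mathcal H$ plays no role.

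We say that a base learner has *cost $D$ at $\lambda$* if every consistent list of $k\le n+1$ examples satisfies
$$\sum_{i=1}^k\mathbb E\,\ell_\lambda\big(A(z_{[k]\setminus\{i\}})(x_i),\,s_i\big)\le D.$$

**Theorem 4.3.** For all $\mathcal H$, $\mathbb P$, $n$, and $\eta$, there is a number $C\in[0,2\bar L]$ with the following property. For every $q,\lambda\in[0,1]$ and every base learner of cost $D$ at $\lambda$, Algorithm 1 satisfies
$$\bar{\mathcal R}_\lambda\le\bar L+\big(\eta-q(1-2\lambda)\big)\,C+\frac6\eta\,G\Big(\frac D{n+1}\Big).$$

The unanimity rule has cost zero at $\lambda=0$. This gives our first main result.

**Theorem 4.4.** Run Algorithm 1 with the unanimity rule, and put $g=G(\sigma/(n+1))$. For all $\mathcal H$, $\mathbb P$, and $n$, the following hold.

(i) If $q\ge\eta$, then
$$\mathrm{miss}\le\bar L.$$
Hence $\mathrm{err}\le\bar L/(1-\gamma)$ under Assumption 3.1, and $\mathrm{err}\le L^*$ under uniform noise.

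(ii) If $\eta=1/2$ and $q=1$, then simultaneously for all $\lambda\in[0,1/4]$,
$$\bar{\mathcal R}_\lambda\le\bar L+12\lambda g.$$

(iii) Let $\sigma\ge1$, and let $b>0$ satisfy $b\ge\bar L$. If $q=\eta=\min\{1,\sqrt{g/b}\}$, then
$$\mathrm{miss}\le\bar L\qquad\text{and}\qquad \mathrm{fail}\le\bar L+10\sqrt{bg}+6g.$$

(iv) With $\theta$ drawn as in Step 1,
$$\mathbb E\big[1-\mathrm{pl}_\theta(S\mid X)\big]\le(1+\eta)\bar L,\qquad \mathbb E\big[\mathrm{pl}_\theta(S\mid X)-\mathrm{bel}_\theta(S\mid X)\big]\le 3g/\eta.$$

Rejecting everything would also satisfy (i), so its content lies in holding together with (ii) or (iii). The learner in (ii) needs no tuning, and its whole estimation error is charged at the price of a rejection. In (iii), under uniform noise, it errs at most as often as the best hypothesis. When $g$ is small, it is also correct almost as often. The choice $b=1$ is always allowed, and a wrong choice of $b$ does not affect the bound on misses.

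Part (iv) gives a precise form of the separation that Fuchs et al. (2025) advocate. One quantity is bounded by the noise without reference to the complexity. The other is bounded by the complexity without reference to the noise.

### 4.3 Reduction to the Noise-Free Case

Many useful classes have infinite star number. For them we change the base learner and allow an estimation error. Define the noise-free minimax risk and the minimax excess risk by
$$r_\lambda(n)=\inf_{\text{learners}}\ \sup_{\mathbb P:\,L^*=0}\bar{\mathcal R}_\lambda,\qquad e_\lambda(n)=\inf_{\text{learners}}\ \sup_{\mathbb P}\ \big(\bar{\mathcal R}_\lambda-\bar L\big).$$
For exact labels, these are the usual minimax values of Chow's risk $\mathcal R_\lambda$. Indeed, the two risks coincide once every non-singleton output is replaced by $\mathcal Y$.

**Theorem 4.5.** Let $0<\lambda<1/2$.

(i) For every $\mathcal H$, $\mathcal S$, and $n$,
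$$r_\lambda(n)\ \le\ e_\lambda(n)\ \le\ \frac6{1-2\lambda}\,G\Big(33\,r_\lambda(n)+\frac{6\lambda}n\Big).$$

(ii) For exact labels and DS dimension $d$, some learner satisfies, for every $\mathbb P$,
$$\mathcal R_\lambda\le L^*+\frac6{1-2\lambda}\,G\Big(\frac d{n+1}\Big).$$

(iii) For arbitrary candidate sets and Natarajan dimension $d_N\ge1$,
$$e_\lambda(n)=O\Big(\frac{d_N\ln(nl)\ln(en)}{(1-2\lambda)\,n}\Big).$$

(iv) There are a binary class with exact labels and a constant $c_\lambda>0$ such that $r_\lambda(n)\le1/(n+1)$ and $e_\lambda(n)\ge c_\lambda\ln(n)/n$ for all large $n$.

The upper bounds come from Algorithm 1 with $q=1$ and $\eta=1-2\lambda$. Part (i) uses a noise-free learner as a black box and needs no uniform convergence. The bound in (ii) does not depend on the number of labels. Appendix C recalls both dimensions.

### 4.4 Consistency and Lower Bounds

The parameter $\sigma$ accounts for arbitrary candidate sets. Under Assumption 3.1, the smaller number $\sigma_1$ decides whether the exact guarantee can be had at a vanishing price.

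**Theorem 4.6.**

(i) Suppose that a learner has $\mathrm{miss}=0$ whenever $L^*=0$. Then some $\mathbb P$ with $L^*=0$ has
$$\mathrm{fail}\ge\frac{\min\{\sigma,n+1\}-1}{e\,(n+1)}.$$

(ii) Fix $\gamma\in[0,1)$. Then $\sigma_1<\infty$ if and only if there are a learner and a sequence $\varepsilon_n\to0$ such that
$$\mathrm{err}\le\frac{\bar L}{1-\gamma}\qquad\text{and}\qquad \mathrm{err}+\mathrm{rej}\le\frac{\bar L}{1-\gamma}+\varepsilon_n$$
for all $n$ and all $\mathbb P$ that satisfy Assumption 3.1 with this $\gamma$. If $\sigma_1<\infty$, Algorithm 1 with the unanimity rule and $q=\eta=n^{-1/8}$ is such a learner.

By (i), the additive term $6g$ in Theorem 4.4(iii) is necessary up to a logarithm for every class with $\sigma\ge2$. The factor $1/(1-\gamma)$ in the bound on $\mathrm{err}+\mathrm{rej}$ is necessary up to a factor of two, as the next example shows.

**Example 4.7.** Take one instance and the constant hypotheses 1 and 2, and put $a=(1-\gamma)/(2-\gamma)$. Let $S$ equal $\{1\}$, $\{2\}$, and $\{1,2\}$ with probabilities $a$, $a$, and $1-2a$. In world $j$, all ambiguous examples have label $j$. Both worlds satisfy Assumption 3.1, have $L^*=\bar L=a$, and generate the same data. In one of them, any learner has $\mathrm{err}+\mathrm{rej}\ge1/2\ge L^*/(2(1-\gamma))$.

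### 4.5 Runtime Complexity

A consistency test suffices to sample from (1). Keep each example with probability $\theta/(1+\theta)$, and repeat until the result is consistent. By Lemma 4.2, this takes at most $(1+\theta)^K$ trials on average.

For finite $\mathcal H$, the method of Karp and Luby (1983) removes the dependence on $K$.

1. Draw $h$ with probability proportional to $(1+\theta)^{k_h}$, where $k_h$ counts the examples consistent with $h$.
2. Form $I$ by keeping each of these examples with probability $\theta/(1+\theta)$.
3. Accept $I$ with probability $1/|\mathcal H_I|$, and otherwise repeat.

A proposal equals $I$ with probability proportional to $|\mathcal H_I|\theta^{|I|}$, so the output has distribution $\nu_\theta$. The expected time is $O(n|\mathcal H|^2)$, which is $O(nl^2)$ for constant hypotheses. An infinite class can be replaced by its restrictions to the training instances, provided that these can be listed.

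## 5 Conclusions

Dempster's rule on the hypothesis class gives a reject option that never misses the candidate set more often, in expectation, than the best hypothesis. Under an ambiguity bound, the star number characterizes when the price of this guarantee vanishes uniformly. For fixed $\lambda<1/2$, the same rule transfers every noise-free risk bound to arbitrary noise at a logarithmic loss.

Three limits remain. We prove bounds in expectation only. We do not know whether a smaller dimension can replace $\sigma$ under the square root in Theorem 4.4(iii). Finally, we do not claim an efficient implementation for general infinite classes.

## A Proofs

Throughout, $\Pi(k)$ denotes the largest number of restrictions of $\mathcal H$ to $k$ instances.

### A.1 Proof of Lemma 3.2

Condition on $V$, $X$, and $Y$. If $V(X)\ne\{Y\}$, choose a label $y\in V(X)\setminus\{Y\}$. It lies outside $S$ with probability at least $1-\gamma$. In that case $V$ fails, and it also misses if $V(X)$ is a singleton. Hence
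$$\mathrm{miss}\ge(1-\gamma)\,\mathrm{err},\qquad \mathrm{fail}\ge(1-\gamma)(\mathrm{err}+\mathrm{rej}).$$
The first claim follows from $\mathcal R_\lambda=(1-\lambda)\,\mathrm{err}+\lambda(\mathrm{err}+\mathrm{rej})$. Under uniform noise, $\mathbb P(h(X)\notin S)=(1-\gamma)\mathbb P(h(X)\ne Y)$ for every $h$, which gives the second. ∎

### A.2 Proof of Lemma 4.2

We have $Z(0)=1$, so $W(0)=0$. Some hypothesis is consistent with $N-K$ examples, and every subset of these is consistent. Thus $Z(\theta)\ge(1+\theta)^{N-K}$, which is the bound $W(t)\le Kt$.

Let $\nu_\theta^{-i}$ and $Z_{-i}$ be defined by (1) without example $i$. The set $I\cup\{i\}$ is consistent exactly when $\mathcal H_I(x_i)$ meets $s_i$. Therefore
$$\sum_{I\not\ni i:\ I\cup\{i\}\text{ consistent}}\theta^{|I|}=(1-c_i)Z_{-i}.$$
Splitting $Z$ according to whether $i\in I$, and differentiating $Z$ term by term, gives
$$Z=\big(1+\theta(1-c_i)\big)Z_{-i},\qquad Z'=\sum_{i=1}^N(1-c_i)Z_{-i}.\tag{2}$$
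Since $d\theta/dt=1+\theta$,
$$W'(t)=N-(1+\theta)\frac{Z'}Z=\sum_{i=1}^N\left(1-\frac{(1+\theta)(1-c_i)}{1+\theta(1-c_i)}\right)=\sum_{i=1}^N\frac{c_i}{1+\theta(1-c_i)}.\qquad∎$$

### A.3 Proof of Theorem 4.3

Fix the training set, the value of $\theta$, and the test example $z=(x,s)$. Draw $I\sim\nu_\theta$, and let $E$ be the event that $z_I$ together with $z$ is consistent. With probabilities taken over $I$ and the randomness of $A$, define
$$c=\Pr(E^c),\qquad u_0=\Pr\big(E,\ A(z_I)(x)\cap s=\emptyset\big),\qquad u_1=\Pr\big(E,\ A(z_I)(x)\not\subseteq s\big).$$
Put $u=(1-\lambda)u_0+\lambda u_1$, and note that $c=1-\mathrm{pl}_\theta(s\mid x)$.

**Step 1: the conditional loss.** One draw misses with probability at most $c+u_0\le1$. It fails with probability at most $c+u_1\le1$. The union of two draws misses only if both miss, and it fails if either fails. We have
$$(c+u_0)^2\le c-c(1-c)+2u_0,\qquad 1-(1-c-u_1)^2\le c+c(1-c)+2u_1.$$
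The second draw is made with probability $q$, so the conditional expected loss is at most
$$c-q(1-2\lambda)\,c(1-c)+2u.\tag{3}$$
Define $C=\mathbb E[c(1-c)]$, where the expectation now includes all examples and $T$. This number does not depend on $q$, $\lambda$, or $A$.

**Step 2: the conflict term.** Regard the training and test examples as one sample of size $N=n+1$. Let $c_i$ and $u^{(i)}$ be the values of $c$ and $u$ when example $i$ is the test example. By exchangeability and Lemma 4.2,
$$\mathbb E\,\frac c{1+\theta(1-c)}=\frac1N\,\mathbb E\,\frac1\tau\int_0^\tau W'(t)\,dt\le\frac{\mathbb E K}N\le\bar L.$$
The last inequality holds because $\mathbb EK\le N\,\mathbb P(h(X)\notin S)$ for every $h$.

Since $\theta\le\eta$, the fraction on the left is at least $c-\eta c(1-c)$. It is also at least $c/(1+\eta)$. Hence
$$\mathbb Ec\le\bar L+\eta C,\qquad C\le\mathbb Ec\le(1+\eta)\bar L\le2\bar L.\tag{4}$$

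**Step 3: the base learner.** Fix the $N$ examples and $t>0$. In this step, $\nu_\theta$ refers to all $N$ examples. If $i\notin I$ and $I\cup\{i\}$ is consistent, then (2) gives
$$\nu_\theta(I\cup\{i\})=\nu_\theta^{-i}(I)\,\frac{\theta Z_{-i}}Z\ge\frac\theta{1+\theta}\,\nu_\theta^{-i}(I).$$
Multiply by the expected loss of $A(z_I)$ on example $i$, and sum over all such pairs $(i,I)$. With $J=I\cup\{i\}$, this yields
$$\frac\theta{1+\theta}\sum_{i=1}^Nu^{(i)}\le\sum_J\nu_\theta(J)\sum_{i\in J}\mathbb E\,\ell_\lambda\big(A(z_{J\setminus\{i\}})(x_i),s_i\big)\le D.$$

Put $a=D/N$. Since $\theta\ge t$ and $u^{(i)}\le1$, the average of the $u^{(i)}$ is at most $a+\min\{1,a/t\}$. Suppose that $0<a\le1$. Using $\eta\ln2\le\tau\le1$, we obtain
$$\mathbb Eu\le a+\frac1\tau\int_0^\tau\min\{1,a/t\}\,dt\le\frac a\tau\Big(2+\ln\frac1a\Big)\le\frac{3G(a)}\eta.\tag{5}$$
The bound $\mathbb Eu\le3G(a)/\eta$ also holds for $a=0$, where $\mathbb Eu=0$, and for $a>1$, where $u\le1$ suffices.

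Taking expectations in (3) and inserting (4) and (5) proves the theorem. ∎

### A.4 Proof of Theorem 4.4

Consider a consistent list, and let $h_0$ be consistent with it. Then $h_0$ remains consistent after any example is left out. So the unanimity rule never misses the omitted example, and its cost at $\lambda=0$ is zero.

If the rule fails on example $i$, some $h_i$ is inconsistent with that example and with no other. These examples form a star, so the cost at $\lambda=1$ is at most $\sigma$. Theorem 4.3 now gives, with the same $C$,
$$\mathrm{miss}\le\bar L+(\eta-q)C,\qquad \mathrm{fail}\le\bar L+(\eta+q)C+6g/\eta.\tag{6}$$

**Part (i).** Use the first bound in (6) and Lemma 3.2 with $\lambda=0$.

**Part (ii).** Weight the two bounds by $1-\lambda$ and $\lambda$. The coefficient of $C$ is $2\lambda-1/2\le0$.

**Part (iii).** Since $C\le2b$, we have $\mathrm{fail}\le\bar L+4\eta b+6g/\eta$. If $g<b$, the last two terms sum to $10\sqrt{bg}$. Otherwise $\eta=1$, and they sum to at most $4\sqrt{bg}+6g$.

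**Part (iv).** For the unanimity rule, $u_1=\mathrm{pl}_\theta(s\mid x)-\mathrm{bel}_\theta(s\mid x)$. The claims are (4) and (5) with $\lambda=1$. ∎

### A.5 Proof of Theorem 4.5

With $q=1$ and $\eta=1-2\lambda$, Theorem 4.3 reads
$$\bar{\mathcal R}_\lambda\le\bar L+\frac6{1-2\lambda}\,G\Big(\frac D{n+1}\Big).\tag{7}$$

**Part (i).** The lower bound holds because $L^*=0$ implies $\bar L=0$. For any $r>r_\lambda(n)$, Lemma B.1 provides a base learner with $D/(n+1)\le33r+6\lambda/n$. Insert this in (7) and let $r\downarrow r_\lambda(n)$.

**Part (ii).** By Theorem C.1, the one-inclusion predictor has cost $d$. Apply (7) and Lemma 3.2.

**Part (iii).** If $L^*=0$, a hypothesis consistent with the training set exists almost surely. Let the learner output one.

Draw a second sample of size $n$, pair it with the first, and swap each pair with probability $1/2$. Consider a restriction of $\mathcal H$ that is inconsistent with $j$ of the $2n$ examples. It has all $j$ of them in the second sample with probability at most $2^{-j}$. The expected number of inconsistencies of the learner on the second sample is therefore at most
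$$\sum_{j\ge1}\min\{1,\Pi(2n)2^{-j}\}\le\log_2\Pi(2n)+2.$$
So $r_\lambda(n)\le(\log_2\Pi(2n)+2)/n$. Now use part (i), Theorem C.2, and the bound $G(a)\le a\ln(en)$ for $a\ge1/n$.

**Part (iv).** The construction follows lower bounds for bounded noise (Raginsky and Rakhlin, 2011). Let $\mathcal X=\mathbb N$, denote the labels by 0 and 1, and let $h_j(x)=\mathbf 1\{x=j\}$.

Without noise, predict 1 exactly at the instances seen with label 1. At most one instance of positive mass $p$ has that label. The risk is then $p(1-p)^n\le1/(n+1)$.

For the lower bound, put $\beta=\lambda/2$ and $M=\lceil8n\ln(1/\beta)/\ln n\rceil$. For large $n$, we have $M\ge\max\{16,\sqrt n\}$. Under $\mathbb P_j$ with $j\in[M]$, let $X$ be uniform on $[M]$, and let $Y$ be $h_j(X)$ flipped with probability $\beta$. Define $\mathbb P_0$ in the same way from the zero function.

Under $\mathbb P_j$ we have $L^*=\beta$. At each instance, predicting $h_j(x)$ costs $\beta$, and every other output costs at least $2\beta$. The excess risk is thus at least $\beta/M$ times the probability that $V$ differs from $h_j$ somewhere on $[M]$. Moreover,
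$$\mathrm{KL}(\mathbb P_j^n\,\|\,\mathbb P_0^n)\le\frac nM\ln\frac1\beta\le\frac{\ln n}8\le\frac{\ln M}4.$$
By Theorem C.4, this probability is at least $1/2$ for some $j$. Hence $e_\lambda(n)\ge\beta/(2M)$. ∎

### A.6 Proof of Theorem 4.6

**Part (i).** Let $h$ be consistent with a training set, and let $x$ be any instance. Consider the uniform distribution on the training examples and $(x,\{h(x)\})$, with $Y=h(X)$. It has $L^*=0$, and it generates this training set and this test example with positive probability. So on this training set, $h(x)\in V(x)$ almost surely.

We may assume $\sigma\ge1$. Take a star of size $k=\min\{\sigma,n+1\}$ and set $Y=h_0(X)$. Give mass $1/(n+1)$ to each of its first $k-1$ examples and the remaining mass to the last.

Suppose that the test example is the $i$-th one, with $i<k$, and is absent from the training set. Then $h_i$ is consistent with the training set. So $h_i(x_i)\in V(x_i)\setminus s_i$, and the learner fails. For each $i$, this event has probability
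$$\frac1{n+1}\Big(1-\frac1{n+1}\Big)^n\ge\frac1{e(n+1)}.$$
Summing over $i<k$ proves the claim.

**Part (ii), necessity.** Restrict to exact labels, which satisfy Assumption 3.1. Replace all non-singleton outputs by $\mathcal Y$, so that $\mathrm{miss}=\mathrm{err}$ and $\mathrm{fail}=\mathrm{err}+\mathrm{rej}$. If $\sigma_1=\infty$, part (i) applied to singleton candidate sets gives $\varepsilon_n\ge n/(e(n+1))$. This does not tend to zero.

**Part (ii), sufficiency.** The first inequality is Theorem 4.4(i). For the second, put $\xi=n^{-1/4}$. All $o(1)$ terms below are uniform in $\mathbb P$.

For $h,h'\in\mathcal H$, let $E_{h,h'}$ be the set of examples with which at least one of the two is inconsistent. These sets induce at most $\Pi(n)^2$ patterns on $n$ examples, and $\Pi$ is polynomial by Lemma B.2. By Theorem C.3, with probability $1-o(1)$ the empirical frequencies of all $E_{h,h'}$ are within $\xi$ of their probabilities. In that case $K\le n(\bar L+\xi)$, where $K$ refers to the training set. Also, $T\ge\xi$ with probability at least $1-2n^{-1/8}$. Assume both events.

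Suppose that $E_{h,h'}$ contains more than $K+n\xi$ training examples. Both hypotheses lie in $\mathcal H_{I_1}$ only if $I_1$ avoids all of these. Since $Z(\theta)\ge(1+\theta)^{n-K}$, this has probability at most
$$(1+\theta)^{-n\xi}=e^{-Tn\xi}\le e^{-\sqrt n}.$$
A union bound over the pairs of restrictions shows that, with probability $1-o(1)$,
$$\mathbb P(E_{h,h'})\le\bar L+3\xi\qquad\text{for all }h,h'\in\mathcal H_{I_1}.\tag{8}$$

Assume (8) and fix $h\in\mathcal H_{I_1}$. Taking $h'=h$ and using Assumption 3.1 gives $\mathbb P(h(X)\ne Y)\le(\bar L+3\xi)/(1-\gamma)$. For every $h'\in\mathcal H_{I_1}$,
$$(1-\gamma)\,\mathbb P\big(h(X)=Y\ne h'(X)\big)\le\mathbb P\big(h(X)\in S,\ h'(X)\notin S\big)=\mathbb P(E_{h,h'})-\mathbb P(h(X)\notin S)\le3\xi.$$
Lemma B.3 then yields
$$\mathbb P\big(\mathcal H_{I_1}(X)\ne\{Y\}\big)\le\frac{\bar L+3\xi+12\sigma_1\xi}{1-\gamma}.$$
The second draw occurs with probability $n^{-1/8}$. Therefore $\mathrm{err}+\mathrm{rej}\le\bar L/(1-\gamma)+o(1)$. ∎

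## B Auxiliary Results

**Lemma B.1.** Suppose that a learner $B$ with $n$ examples has $\bar{\mathcal R}_\lambda\le r$ whenever $L^*=0$. Then some base learner has cost $e\cdot\max\{12nr,2\lambda\}$ at $\lambda$.

*Proof.* Put $D_0=\max\{12nr,2\lambda\}$. For each $k\in\{0,\dots,n\}$, we first construct a learner $B_k$ that uses $k$ examples. It will have risk at most $D_0/(k+1)$ whenever $Y=h(X)$ for some $h\in\mathcal H$.

For $k\le1$, let $B_k$ output $\mathcal Y$. This has loss at most $\lambda$.

For $k\ge2$, put $\rho=(k-1)/(2n)$. Toss $n$ coins with head probability $\rho$, conditioned on at most $k-1$ heads. By Markov's inequality, the condition has probability at least $1/2$. Run $B$ on the sample that contains a fresh example from $z_2,\dots,z_k$ for each head and a copy of $z_1$ for each tail.

Without the conditioning, and given $z_1$, this would be an independent sample from $\rho\mathbb P+(1-\rho)\delta_{z_1}$. That distribution is also labeled by $h$, so the risk on $\mathbb P$ would be at most $r/\rho$. The conditioning at most doubles the risk, which gives
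$$\frac{4nr}{k-1}\le\frac{12nr}{k+1}.$$

Given $k$ examples, let $A$ run $B_k$ on $k$ uniform draws from them with replacement. Take a consistent list of $k+1$ examples, and apply the guarantee of $B_k$ to the uniform distribution on it. The expected losses on the $k+1$ examples sum to at most $D_0$.

For each $i$, the $k$ draws avoid index $i$ with probability $(1-1/(k+1))^k\ge1/e$. Conditionally on this event, the output is distributed as that of $A$ on the list without $i$. So $A$ has cost $eD_0$. ∎

The next two lemmas are versions of facts from Hanneke and Yang (2015). We include proofs for the multiclass case.

**Lemma B.2.** If $\sigma_1<\infty$, then $\Pi(k)\le(kl+1)^{\sigma_1}$.

*Proof.* Fix $h$ and $k$ instances. Among the labeled points $(x_i,h(x_i))$, choose an inclusion-minimal subset such that agreement with $h$ on it forces agreement on all $k$ instances. By minimality, each member is violated by a hypothesis that agrees with $h$ on the other members. The subset is thus a star and has at most $\sigma_1$ elements. It determines the restriction of $h$, and there are at most $(kl+1)^{\sigma_1}$ such subsets. ∎

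**Lemma B.3.** Let $h\in\mathcal H$, $\mathcal F\subseteq\mathcal H$, and $\rho>0$. Suppose that each event $B_f=\{h(X)=Y\ne f(X)\}$ with $f\in\mathcal F$ has probability at most $\rho$. Then their union has probability $\mu\le4\sigma_1\rho$.

*Proof.* Draw $k=\lceil1/(2\rho)\rceil$ independent copies of $(X,Y)$. Call a copy *isolated* if some $B_f$ contains it and none of the others. Each copy is isolated with probability at least $\mu(1-(k-1)\rho)\ge\mu/2$.

The hypothesis $h$ is correct on all isolated copies. The witness $f$ of an isolated copy is wrong on it and correct on the other isolated copies. The isolated copies therefore form a star, so $k\mu/2\le\sigma_1$. ∎

## C External Theorems

The *DS dimension* is the largest $k$ with the following property. The restrictions of $\mathcal H$ to some $k$ instances contain a nonempty finite set in which every member has, for each coordinate, a neighbor differing from it in that coordinate only. For two labels, this is the VC dimension.

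The *Natarajan dimension* is the largest $k$ for which there are $k$ instances, each with two distinct labels, such that $\mathcal H$ realizes all $2^k$ choices.

**Theorem C.1** (Haussler et al., 1994, for two labels; Daniely and Shalev-Shwartz, 2014, together with Pabbaraju, 2026, Theorem 1). If $\mathcal H$ has DS dimension $d$, the one-inclusion predictor is symmetric in its data. It makes at most $d$ leave-one-out mistakes on every consistent list with exact labels.

**Theorem C.2** (Natarajan, 1989). If $\mathcal H$ has Natarajan dimension $d_N$, then $\Pi(k)\le(kl^2)^{d_N}$.

**Theorem C.3** (Vapnik-Chervonenkis inequality; Devroye et al., 1996, Theorem 12.5). Suppose that a family of events induces at most $M$ patterns on any $n$ points. The probability that some empirical frequency on $n$ independent points deviates from its mean by more than $\xi$ is at most $8Me^{-n\xi^2/32}$.

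**Theorem C.4** (Fano's inequality). Let $M\ge2$, and let $Q_0,\dots,Q_M$ be distributions with $\mathrm{KL}(Q_j\|Q_0)\le\kappa$ for all $j\in[M]$. For every randomized estimator of $j\in[M]$, there is a $j$ such that the estimator errs under $Q_j$ with probability at least $1-(\kappa+\ln2)/\ln M$.
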